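# A Short Proof of the Convergence Rate of the Quantile K-NN Fused Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantile $K$-NN fused lasso estimates conditional quantiles by controlling total variation along a $K$-nearest-neighbor graph. Ye and Madrid Padilla (2021) showed that its constrained and penalized versions converge at the rate $n^{-1/d}$, up to logarithmic factors, with no moment conditions on the errors. We give a short, self-contained proof. Both results follow from one lower bound on the empirical loss, obtained by integrating over level sets and repeatedly bisecting a cube. The only results we quote are the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities. The proof gives explicit finite-sample bounds, valid simultaneously for all tuning parameters above a threshold.

## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent pairs, with real responses $y_i$ and covariates $x_i$ in a metric space $(\mathcal X,d_{\mathcal X})$ of intrinsic dimension $d\ge2$. Write $F_i$ for the conditional distribution function of $y_i$ given $x_i$. For a fixed $\tau\in(0,1)$, the target is the vector $\theta^*$ with entries $\theta_i^*=F_i^{-1}(\tau)$. Candidates $\theta\in\mathbb R^n$ are fitted with the check loss
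$$
\mathcal L(\theta)=\sum_{i=1}^n\rho_\tau(y_i-\theta_i),\qquad \rho_\tau(t)=(\tau-1\{t\le0\})\,t,
$$
and an error $\delta=\theta-\theta^*$ is measured by
$$
\Delta_n^2(\delta)=\frac1n\sum_{i=1}^n\min\{|\delta_i|,\delta_i^2\}.
$$

Ye and Madrid Padilla (2021) minimize $\mathcal L$ with a constraint or a penalty on $\|\nabla_G\theta\|_1$, the total variation along the $K$-NN graph $G$ of the covariates. Their main result, stated as two theorems, is that both estimators have error $O_{\mathbb P}\{n^{-1/d}\operatorname{poly}(\log n)\}$.

In this paper we derive both theorems from one inequality. There are constants $c,c'>0$ such that, with high probability,
$$
\mathcal L(\theta^*+\delta)-\mathcal L(\theta^*)\ \ge\ c\,n\Delta_n^2(\delta)-\|\nabla_G\delta\|_1-c'\log n\qquad\text{for all }\delta\in\mathbb R^n. \tag{1}
$$
Because (1) holds on all of $\mathbb R^n$, we can substitute the error of either estimator without first showing that it lies in a special set.

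The proof of (1) has two steps. First, the left side is bounded below by a Huber loss plus an integral of linear forms, each of which sums centered Bernoulli variables over a level set of $\delta$. Second, such a linear form is controlled by total variation once the same variables have small sums over dyadic boxes. Those sums are deviations of ordinary empirical distribution functions.

### 1.1 Previous Work

The check loss is due to Koenker and Bassett (1978), and total variation denoising to Rudin et al. (1992). For squared loss on grids, Hütter and Rigollet (2016) obtained nearly optimal rates from a spectral estimate of the pseudoinverse of the incidence matrix. Madrid Padilla et al. (2020) carried these rates over to $K$-NN graphs, using the grid construction of von Luxburg et al. (2014). Madrid Padilla and Chatterjee (2022) bounded the error of constrained quantile estimators by localized Rademacher widths. The proof of Ye and Madrid Padilla (2021) combines these three lines of work, and we know of no other proof of their theorems.

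Several authors study total variation estimators more directly. In one dimension, Dümbgen and Kovac (2009) characterize the quantile estimator through sums over intervals, and Ghoshal and Chatterjee (2026) obtain pointwise formulas and risk bounds. Chatterjee and Ghoshal (2026) extend the formulas to arbitrary graphs by a level-set argument. For squared loss and Gaussian noise on the planar grid, Zhang (2026) bases his analysis on comparing the noise in a set with its perimeter.

The devices we use are known individually:

- The integral form of the check loss is the identity of Knight (1998).
- Decomposing total variation problems over level sets is standard in imaging (Chan and Esedoḡlu, 2005; Chambolle and Darbon, 2009).
- Lemma 2 is a version of the grid construction cited above, and we prove it in full. Hu et al. (2022) also compare geometric graphs with grids through cell averages.
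- The bisection in Lemma 3 is the elementary estimate of Haar coefficients by total variation, one scale at a time. See Cohen et al. (1999) and Needell and Ward (2013), and del Álamo et al. (2021) for a related statistical use.

Our contribution is to combine them into (1), which removes the need for both the empirical process argument and the spectral estimate.

### 1.2 Outline of the Paper

Section 2 recalls the estimators and compares the two proofs. Section 3 states the assumptions and theorems, and Section 4 concludes. Appendices A–D contain the complete proof.

## 2. Quantile K-NN Fused Lasso

The graph $G$ has vertices $1,\dots,n$. Distinct vertices $i$ and $j$ are joined when at least one of $x_i,x_j$ is among the $K$ nearest neighbors of the other. Ties may be broken arbitrarily. With $E_K$ the edge set and $\nabla_G$ an oriented incidence matrix,
$$
\|\nabla_G\theta\|_1=\sum_{\{i,j\}\in E_K}|\theta_i-\theta_j|.
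$$
The penalized and constrained estimators are any solutions of
$$
\hat\theta\in\operatorname*{arg\,min}_{\theta\in\mathbb R^n}\ \big\{\mathcal L(\theta)+\lambda\|\nabla_G\theta\|_1\big\} \tag{2}
$$
and
$$
\hat\theta_C\in\operatorname*{arg\,min}_{\theta:\ \|\nabla_G\theta\|_1\le C}\ \mathcal L(\theta). \tag{3}
$$

### 2.1 Comparison with the Original Proof

The table lists the components of the original argument, including those imported from other papers, and what replaces each one.

| Task | Ye and Madrid Padilla (2021) | This paper |
|---|---|---|
| Reduce the loss to linear forms | Imported curvature lemma, localization, symmetrization and contraction | One integration over level sets (Lemma 1) |
| Relate $G$ to a grid | Imported embedding lemmas | Two binomial tail bounds (Lemma 2), then cell averages |
| Bound the linear forms | Localized sub-Gaussian widths and the imported spectral estimate, with cases $d=2$ and $d>2$ | One telescoping sum for all $d\ge2$ (Lemma 3) |
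| Handle the penalty | A restricted-set lemma after Belloni and Chernozhukov (2011), then a second localization | The triangle inequality |

## 3. Theoretical Analysis

We write $B_r(x)$ for the closed ball of radius $r$ in $\mathcal X$. The covariates have a common density $p$ with respect to a Borel measure $\mu$, and $F_i$ has density $f_i$. The following assumptions are those of Ye and Madrid Padilla (2021). None of their constants depends on $n$.

**Assumption 1.** For some polynomial $P$, the ratio $V^*=\|\nabla_G\theta^*\|_1/\{n^{1-1/d}P(\log n)\}$ is $O_{\mathbb P}(1)$.

We use this only to convert finite-sample bounds into rates.

**Assumption 2.** There are $L,\underline f>0$ such that, almost surely, $f_i(\theta_i^*+s)\ge\underline f$ for all $i$ and all $|s|\le L$.

Put $\kappa=\underline f\min\{1,L\}$. Integrating the density gives the one consequence we need:
$$
F_i(\theta_i^*+s)\ge\tau+\kappa\min\{s,1\},\qquad F_i(\theta_i^*-s)\le\tau-\kappa\min\{s,1\}\qquad(s\ge0). \tag{4}
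$$

**Assumption 3.** There are constants with $0<p_{\min}<p(x)<p_{\max}$ on $\mathcal X$.

**Assumption 4.** There are $r_0,c_{1,d},c_{2,d}>0$ such that $c_{1,d}r^d\le\mu\{B_r(x)\}\le c_{2,d}r^d$ whenever $x\in\mathcal X$ and $0<r<r_0$.

**Assumption 5.** There are a bijection $h:\mathcal X\to[0,1]^d$, where $d\ge2$, and constants $L_{\min},L_{\max}>0$ with
$$
L_{\min}d_{\mathcal X}(x,x')\le\|h(x)-h(x')\|_2\le L_{\max}d_{\mathcal X}(x,x')\qquad(x,x'\in\mathcal X).
$$

Appendix B defines a constant $C_0$ that depends only on $d$ and the constants in Assumptions 3–5. We suppose throughout that $n\ge3$ and
$$
C_0\log n\le K<n,\qquad n\ge4C_0\kappa^{-2}\log n, \tag{5}
$$
and we set
$$
\lambda_0=\frac{C_0\log n}{K}\le1.
$$
For any polylogarithmic $K\ge C_0\log n$, condition (5) holds for all large $n$. This includes the choice $K\asymp\log^{1+2r}n$, $r>0$, of Madrid Padilla et al. (2020).

We begin with the constrained estimator.

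**Theorem 1.** *Under Assumptions 2–5 and (5), the following holds with probability at least $1-6/n$. For every $C\ge\|\nabla_G\theta^*\|_1$, every solution of (3) satisfies*
$$
\Delta_n^2(\hat\theta_C-\theta^*)\le\frac{8\lambda_0C}{\kappa n}+\frac{C_0\log n}{\kappa^2n}. \tag{6}
$$
*In particular, if Assumption 1 holds and $C=Vn^{1-1/d}P(\log n)$ with $V\ge V^*$ and $V\asymp1$, then*
$$
\Delta_n^2(\hat\theta_C-\theta^*)=O_{\mathbb P}\{n^{-1/d}\operatorname{poly}(\log n)\}.
$$

The penalized estimator obeys a similar bound on the same event.

**Theorem 2.** *Under Assumptions 2–5 and (5), the following holds with probability at least $1-6/n$. For every $\lambda\ge\lambda_0$, every solution of (2) satisfies*
$$
\Delta_n^2(\hat\theta-\theta^*)\le\frac{8\lambda\|\nabla_G\theta^*\|_1}{\kappa n}+\frac{C_0\log n}{\kappa^2n}. \tag{7}
$$
*In particular, if Assumption 1 holds and $\lambda_0\le\lambda\le\operatorname{poly}(\log n)$, then*
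$$
\Delta_n^2(\hat\theta-\theta^*)=O_{\mathbb P}\{n^{-1/d}\operatorname{poly}(\log n)\}.
$$

The original theorem asserts this rate for some $\lambda=\Theta(\log n)$ when $d=2$, and for some $\lambda=\Theta\{(\log n)^{1/2}\}$ when $d>2$. Since $\lambda_0\le1$, Theorem 2 covers every choice of these orders, as well as $\lambda=1$. The event does not depend on $\lambda$, so $\lambda$ may also be selected from the data within the stated range.

**Remark.** The original statement for the constrained estimator prints the radius as $V/n^{1-1/d}$, whereas its proof (Appendix F.1 there) uses $Vn^{1-1/d}\operatorname{poly}(\log n)$. Theorem 1 uses the latter. The printed radius must be a misprint: it tends to zero, so on a connected graph it forces $\hat\theta_C$ to be asymptotically constant whatever $\theta^*$ is.

## 4. Conclusion

Both convergence theorems for the quantile $K$-NN fused lasso follow from the global inequality (1). The responses enter its proof only through empirical distribution functions on fewer than $2n$ boxes. The condition $d\ge2$ enters only through the fact that a box whose sides are at least $\ell$ cells long contains at least $\ell^2$ cells. Like the original argument, ours requires $K$ to grow with $n$.

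## Appendix A. General Lemmas

We quote two standard inequalities. The first is Chernoff's bound (Dubhashi and Panconesi, 2009, Chapter 1). If $Z$ is binomial and $m>0$, then
$$
\mathbb P(Z\le m)\le e^{-m/4}\ \text{ if }\ \mathbb EZ\ge2m,\qquad \mathbb P(Z\ge m)\le e^{-m/6}\ \text{ if }\ \mathbb EZ\le m/2. \tag{8}
$$
The second is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). If $U_1,\dots,U_k$ are independent and uniform on $(0,1)$, then for $t>0$,
$$
\mathbb P\Big(\sup_{u\in[0,1]}\Big|\sum_{i=1}^k\big(1\{U_i\le u\}-u\big)\Big|>t\sqrt k\Big)\le2e^{-2t^2}. \tag{9}
$$

The theorems concern only the law of the data. We may therefore assume that $y_i=F_i^{-1}(U_i)$, where the $U_i$ are independent uniform variables, independent of the covariates. Then $y_i\le t$ if and only if $U_i\le F_i(t)$. For $u\in[0,1]$, define $\xi(u)\in[-1,1]^n$ by
$$
\xi_i(u)=1\{U_i\le u\}-u.
$$

The first lemma is deterministic and holds for any graph.

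**Lemma 1.** *Assume (4). Suppose that $a\ge0$ and $0\le b\le\kappa/4$ satisfy*
$$
|\xi(u)^\top v|\le a\|\nabla_Gv\|_1+b\|v\|_1\qquad\text{for all }u\in[0,1],\ v\in\mathbb R^n. \tag{10}
$$
*Then, for all $\delta\in\mathbb R^n$,*
$$
\mathcal L(\theta^*+\delta)-\mathcal L(\theta^*)\ge\frac\kappa4\,n\Delta_n^2(\delta)-a\|\nabla_G\delta\|_1-\frac{nb^2}{\kappa}.
$$

*Proof.* Let $\psi(s)=\max\{-1,\min\{s,1\}\}$ and $u_s=\tau+\kappa\psi(s)$. By (4), $u_s$ lies between $\tau$ and $F_i(\theta_i^*+s)$, and hence in $[0,1]$. It follows that $1\{y_i\le\theta_i^*+s\}\ge1\{U_i\le u_s\}$ for $s\ge0$, with the reverse inequality for $s\le0$.

The function $t\mapsto\rho_\tau(y_i-t)$ is piecewise linear with slope $1\{y_i\le t\}-\tau$. So, for either sign of $\delta_i$,
$$
\begin{aligned}
\rho_\tau(y_i-\theta_i^*-\delta_i)-\rho_\tau(y_i-\theta_i^*)
&=\int_0^{\delta_i}\big(1\{y_i\le\theta_i^*+s\}-\tau\big)\,ds\\
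&\ge\int_0^{\delta_i}\big\{\kappa\psi(s)+\xi_i(u_s)\big\}\,ds\\
&\ge\frac\kappa2\min\{|\delta_i|,\delta_i^2\}+\int_0^{\delta_i}\xi_i(u_s)\,ds.
\end{aligned}\tag{11}
$$

The signed level-set indicators $v_i(s)=1\{s<\delta_i\}-1\{s<0\}$ satisfy
$$
\int_{\mathbb R}|v_i(s)|\,ds=|\delta_i|,\qquad\int_{\mathbb R}|v_i(s)-v_j(s)|\,ds=|\delta_i-\delta_j|.
$$
Applying (10) at each level $s$ gives
$$
\sum_{i=1}^n\int_0^{\delta_i}\xi_i(u_s)\,ds=\int_{\mathbb R}\xi(u_s)^\top v(s)\,ds\ \ge\ -a\|\nabla_G\delta\|_1-b\|\delta\|_1.
$$

Finally,
$$
b|\delta_i|\le\frac\kappa4\min\{|\delta_i|,\delta_i^2\}+\frac{b^2}{\kappa}.
$$
For $|\delta_i|\le1$ this is the arithmetic–geometric mean inequality, and for $|\delta_i|>1$ it follows from $b\le\kappa/4$. Summing (11) over $i$ and using the last two displays proves the lemma. $\square$

## Appendix B. K-NN Embeddings

For an integer $N\ge1$, partition $[0,1]^d$ into $N^d$ cubes of side $1/N$, called *cells*. Two cells are *adjacent* if they share a $(d-1)$-dimensional face. We write $i\in c$ when $h(x_i)$ lies in the cell $c$. Let $w_c$ be the preimage under $h$ of the center of $c$, and put
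$$
r_1=\min\Big\{\frac{r_0}2,\frac1{3L_{\max}}\Big\},\qquad r_2=\frac{2\sqrt d}{L_{\min}},\qquad A_c=B_{2r_2/N}(w_c).
$$
By Assumption 5, $h$ maps $B_{r_1/N}(w_c)$ into $c$. Assumptions 3 and 4 then give
$$
\mathbb P\{h(x_1)\in c\}\ge\alpha N^{-d},\qquad\mathbb P(x_1\in A_c)\le\beta N^{-d}, \tag{12}
$$
where $\alpha=p_{\min}c_{1,d}r_1^d$ and $\beta=\max\{p_{\max}c_{2,d},\,r_0^{-d}\}(2r_2)^d$. The term $r_0^{-d}$ covers balls of radius at least $r_0$. Taking $N=1$, where $A_c=\mathcal X$, shows that $\alpha\le1\le\beta$. Define
$$
\gamma=\frac{\alpha}{2^{d+2}\beta}<\frac12,\qquad C_0=\frac4{\gamma^2}.
$$
Then (5) implies $\gamma K\ge8\log n$.

From now on, $N=2^J$ is the smallest power of two with $\beta nN^{-d}\le K/2$. Since $K<n$, we have $N\ge2$, and minimality gives $\alpha nN^{-d}>2\gamma K$. In particular, $N^d\le n$.

**Lemma 2.** *Under Assumptions 3–5 and (5), with probability at least $1-2/n$:*

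*(i) every cell contains at least $\gamma K$ and at most $K$ observations;*

*(ii) distinct observations in the same cell or in adjacent cells are joined in $G$.*

*Proof.* By (12), the number of observations in $c$ has mean at least $2\gamma K$, and the number in $A_c$ has mean at most $K/2$. By (8), outside an event of probability
$$
N^d\big(e^{-\gamma K/4}+e^{-K/6}\big)\le2/n,
$$
every $c$ contains at least $\gamma K$ observations and every $A_c$ contains at most $K$.

Let $i\in c$, and let $j$ lie in $c$ or in an adjacent cell. By Assumption 5, both $x_j$ and $w_c$ are within distance $r_2/N$ of $x_i$. Hence
$$
x_j\in B_{r_2/N}(x_i)\subset A_c.
$$
This gives the upper bound in (i). It also shows that at most $K$ observations are as close to $x_i$ as $x_j$ is, which gives (ii). $\square$

## Appendix C. Theorem 1

### C.1 Notations

Let $\mathcal D_0=\{[0,1]^d\}$. Obtain the partition $\mathcal D_{k+1}$ by bisecting every member of $\mathcal D_k$, using the coordinate directions $1,\dots,d$ in cyclic order. After $dJ\le\log_2n\le2\log n$ steps we reach the partition into cells. We call the members of $\mathcal D_0,\dots,\mathcal D_{dJ}$ *boxes*. There are $2N^d-1<2n$ of them.

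For a box $Q$, let $|Q|$ be its number of cells and $n_Q$ its number of observations. For $\xi\in\mathbb R^n$, let $\xi_Q=\sum_{i\in Q}\xi_i$.

Suppose that $Q$ is bisected into $Q'$ and $Q''$, and that the side being halved is $2\ell$ cells long. Then $Q''$ is the translate of $Q'$ by $\ell$ cells along that side. Every side of $Q'$ is $\ell$ or $2\ell$ cells long, so
$$
|Q'|=|Q''|\ge\ell^d\ge\ell^2. \tag{13}
$$

### C.2 Auxiliary Lemma for Proof of Theorem 1

This lemma is also deterministic.

**Lemma 3.** *Assume (5) and properties (i) and (ii) of Lemma 2. Let $\xi\in[-1,1]^n$ satisfy*
$$
|\xi_Q|\le\sqrt{n_Q\log n}\qquad\text{for every box }Q. \tag{14}
$$
*Then, for all $v\in\mathbb R^n$,*
$$
|\xi^\top v|\le\lambda_0\|\nabla_Gv\|_1+\frac1\gamma\sqrt{\frac{\log n}n}\,\|v\|_1.
$$

*Proof.* Let $\bar v_c$ be the mean of $v_i$ over $i\in c$, and define
$$
\bar v_Q=\frac1{|Q|}\sum_{c\subset Q}\bar v_c,\qquad T_k=\sum_{Q\in\mathcal D_k}\xi_Q\bar v_Q.
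$$
We bound the three parts of
$$
\xi^\top v=(\xi^\top v-T_{dJ})+\sum_{k=0}^{dJ-1}(T_{k+1}-T_k)+T_0.
$$

*The cells.* For $i\in c$, property (i) gives $|v_i-\bar v_c|\le(\gamma K)^{-1}\sum_{j\in c}|v_i-v_j|$. Summing over $i$ and using (ii),
$$
|\xi^\top v-T_{dJ}|\le\sum_c\sum_{i\in c}|v_i-\bar v_c|\le\frac2{\gamma K}\|\nabla_Gv\|_1. \tag{15}
$$

*The bisections.* Let $W(Q)$ be the sum of $|\bar v_c-\bar v_{c'}|$ over unordered pairs of adjacent cells in $Q$. By (i),
$$
|\bar v_c-\bar v_{c'}|\le(\gamma K)^{-2}\sum_{i\in c,\,j\in c'}|v_i-v_j|.
$$
By (ii), each pair $\{i,j\}$ here is an edge of $G$, and different pairs of cells contribute different edges. Thus, for every $k$,
$$
\sum_{Q\in\mathcal D_k}W(Q)\le(\gamma K)^{-2}\|\nabla_Gv\|_1. \tag{16}
$$

Since $\xi_Q=\xi_{Q'}+\xi_{Q''}$ and $\bar v_Q=(\bar v_{Q'}+\bar v_{Q''})/2$,
$$
T_{k+1}-T_k=\sum_{Q\in\mathcal D_k}\frac{\xi_{Q'}-\xi_{Q''}}2\,(\bar v_{Q'}-\bar v_{Q''}).
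$$
By (14) and (i), the first factor has absolute value at most $\sqrt{K|Q'|\log n}\le K\sqrt{|Q'|}$.

For the second factor, join each cell of $Q'$ to its translate in $Q''$ by a straight path of $\ell$ steps. Each adjacent pair of cells lies on at most $\ell$ of these paths. The triangle inequality and (13) give
$$
|\bar v_{Q'}-\bar v_{Q''}|\le\frac{\ell}{|Q'|}W(Q)\le\frac{W(Q)}{\sqrt{|Q'|}}.
$$
Multiplying the two bounds and using (16),
$$
|T_{k+1}-T_k|\le K\sum_{Q\in\mathcal D_k}W(Q)\le\frac{\|\nabla_Gv\|_1}{\gamma^2K}. \tag{17}
$$

*The whole cube.* Property (i) gives $n\le KN^d$. By (14) and (i),
$$
|T_0|\le\sqrt{n\log n}\ \frac{\|v\|_1}{\gamma KN^d}\le\frac1\gamma\sqrt{\frac{\log n}n}\,\|v\|_1.
$$

Add this to (15) and to the $dJ\le2\log n$ bounds (17). The coefficient of $\|\nabla_Gv\|_1$ is at most
$$
\frac2{\gamma K}+\frac{2\log n}{\gamma^2K}\le\frac{4\log n}{\gamma^2K}=\lambda_0.\qquad\square
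$$

### C.3 Proof of Theorem 1

Condition on covariates for which (i) and (ii) hold. The observations in each box are then fixed, and the $U_i$ remain independent and uniform. Apply (9) in each box with $t=\sqrt{\log n}$. Outside an event of conditional probability at most $2n\cdot2n^{-2}=4/n$, the vector $\xi(u)$ satisfies (14) for every $u\in[0,1]$.

By Lemmas 2 and 3, with probability at least $1-6/n$, inequality (10) holds with
$$
a=\lambda_0,\qquad b=\frac1\gamma\sqrt{\frac{\log n}n}.
$$
Here $nb^2=(C_0/4)\log n$, so $b\le\kappa/4$ by (5). On this event, Lemma 1 yields the precise form of (1): for all $\theta\in\mathbb R^n$,
$$
\frac\kappa4\,n\Delta_n^2(\theta-\theta^*)\le\mathcal L(\theta)-\mathcal L(\theta^*)+\lambda_0\|\nabla_G(\theta-\theta^*)\|_1+\frac{C_0\log n}{4\kappa}. \tag{18}
$$

If $C\ge\|\nabla_G\theta^*\|_1$, then $\theta^*$ is feasible in (3). Therefore $\mathcal L(\hat\theta_C)\le\mathcal L(\theta^*)$ and $\|\nabla_G(\hat\theta_C-\theta^*)\|_1\le2C$. Taking $\theta=\hat\theta_C$ in (18) gives (6). The rate follows by substituting $C=Vn^{1-1/d}P(\log n)$ and using $\lambda_0\le1$. $\square$

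## Appendix D. Theorem 2

*Proof.* Work on the event where (18) holds, and let $\lambda\ge\lambda_0$. The triangle inequality and the optimality of $\hat\theta$ in (2) give
$$
\begin{aligned}
\mathcal L(\hat\theta)-\mathcal L(\theta^*)+\lambda_0\|\nabla_G(\hat\theta-\theta^*)\|_1
&\le\mathcal L(\hat\theta)+\lambda\|\nabla_G\hat\theta\|_1-\mathcal L(\theta^*)+\lambda\|\nabla_G\theta^*\|_1\\
&\le2\lambda\|\nabla_G\theta^*\|_1.
\end{aligned}
$$
Taking $\theta=\hat\theta$ in (18) gives (7). Under Assumption 1, the right side of (7) is $O_{\mathbb P}\{\lambda n^{-1/d}P(\log n)+n^{-1}\log n\}$, which is the stated rate when $\lambda\le\operatorname{poly}(\log n)$. $\square$
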